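# Forecasting Per-Player Local Methods for Multiplayer Federated Learning: Additive Communication Cost via Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multiplayer Federated Learning (MpFL), the server concatenates the players' updates, so each of the $n$ players downloads a vector of the joint dimension $D$ in every round. With condition number $\kappa$, the total traffic is of order $nD\kappa\log(1/\varepsilon)$. The guarantees for compressed increment sharing [1] retain this product. We ask whether the concatenation overhead and the condition number have to multiply.

For games with separably contractive best responses, which include block diagonally dominant games, we show that they only add. Our method **F-PEARL** uses $O((nD+\kappa D)\log(\kappa/\varepsilon))$ bits, plus a logarithmic header per player and round. The best responses may be private, nonlinear and nonsmooth. For $\kappa\le n$, a lower bound for all protocols matches the leading term at high accuracy. The analysis rests on a sharp Gaussian inequality for Lipschitz maps into a low-dimensional space. The general method uses unrestricted local computation, while for affine best responses it has a closed form.

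## 1 Introduction

Federated Learning (FL) trains a model on data held by clients who communicate through a server. Because the server averages the updates, a client's download does not grow with the number of clients. Multiplayer Federated Learning, introduced by Yoon, Choudhury and Loizou [2], gives each client its own objective and strategy, and seeks an equilibrium. Its baseline algorithm PEARL-SGD sends the concatenation of all strategies to every player. The authors of [2] identify this as an obstacle to large populations and suggest compression as a remedy.

Balani, Yoon and Loizou [1] show how to compress correctly. Their C-PEARL-SGD shares compressed strategy *increments* and converges exactly with deterministic gradients. However, its round complexity grows with the compression ratio. Its worst-case traffic is still the product of the concatenation cost $nD$ and the condition number $\kappa$ (Proposition 2.1). This raises the question:

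> *Must a player pay for the dimension of the joint strategy $\kappa$ times per digit of accuracy, or only once?*

The product looks unavoidable. A player's objective is private, so the server does not know which features of the joint strategy matter to it. Indeed, a single evaluation of a nonlinear best response can require $\Omega(D)$ bits. We show that, for a standard class of games, the player nevertheless pays only once. It uses its own objective to *forecast* what the server is about to send, and it pays only for the forecast error.

### 1.1 Main contributions

⋄ **Additive communication cost.** Under separable contraction (Assumption 2.2), F-PEARL needs $O(\kappa\log(\kappa/\varepsilon))$ rounds and $O((n+\kappa)D\log(\kappa/\varepsilon))$ bits, apart from headers (Corollary 4.4). Up to logarithms, this improves the product bound by a factor $\min\{n,\kappa\}$. Moreover, $\kappa$ need not multiply the dimension of the largest player (Corollary 4.5).

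⋄ **A sharp Gaussian inequality.** We bound the correlation of a random vector with a Gaussian by the variance that the vector loses under a Lipschitz map (Lemma 4.1). This replaces a rank argument that works only for linear maps.

⋄ **Optimality for many players.** Every protocol needs $\Omega(nD\log(1/\varepsilon))$ bits (Theorem 4.6). For $\kappa\le n$, under mild conditions on the accuracy and dimension, this determines the bit complexity, and it does not depend on $\kappa$ (Corollary 4.7).

## 2 Multiplayer Federated Learning and the Cost of Concatenation

This section fixes the model, shows that sparsified increment sharing pays the product, and explains how forecasting avoids it.

**Multiplayer games and equilibrium.** There are $n\ge2$ players. Player $i$ controls $x^i\in\mathbb R^{d_i}$ and minimizes $f_i(x^i;x^{-i})$. Write $\mathbf x=(x^1,\dots,x^n)\in\mathbb R^D$. We assume that the best response
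$$B_i(\mathbf x)=\arg\min_{u}f_i(u;x^{-i})$$
exists and is unique. An equilibrium is a fixed point $\mathbf x_\star$ of $B=(B_1,\dots,B_n)$.

**Communication model.** Only player $i$ knows $f_i$. Each player has a private link to the server. Messages are nonempty self-delimiting bit strings, and players speak only when addressed, so timing carries no information. We count all bits on all links, so a vector sent to every player is counted $n$ times. Shared randomness and local computation are free.

Everyone knows $\mathbf x_0$ and a radius $r>0$ with $\|\mathbf x_0-\mathbf x_\star\|\le r$. Each player outputs its own strategy. A protocol has *accuracy* $\varepsilon$ if the joint output is within $\varepsilon r$ of $\mathbf x_\star$ with probability at least $2/3$.

### 2.1 Increment sharing pays the product

In C-PEARL-SGD, each player takes $\tau$ local gradient steps and compresses its increment. All players then add the compressed increments to the joint strategy. The Rand-$k$ compressor keeps $k$ of $d$ coordinates at random and scales them by $d/k$.

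**Proposition 2.1.** *Let $d_i=d$, $\kappa=1/(1-\rho)\ge4$, and $f_i=\frac12\|x^i-\frac{\rho}{n-1}\sum_{j\ne i}x^j\|^2$. Start all players at the same nonzero vector. Run C-PEARL-SGD with exact gradients, a constant step-size, any $\tau$, and independent Rand-$k$ compressors with $k\le d/2$. If it converges in mean square, then reaching $\mathbb E\|\mathbf x-\mathbf x_\star\|^2\le\varepsilon^2\|\mathbf x_0-\mathbf x_\star\|^2$ takes at least $\frac18(n-1)D\kappa\ln(1/\varepsilon)$ downloaded numbers.*

*Proof.* We have $\mathbf x_\star=0$. The joint gradient is $J\mathbf x$, where $J\succ0$ is symmetric with identity diagonal blocks. The uncompressed increment is $-tJ\mathbf x$, where $t$ depends only on the step-size and $\tau$. With $\omega=d/k-1$, independence of the compressors gives
$$\mathbb E[\mathbf x_+^\top J\mathbf x_+\mid \mathbf x]\ge \mathbf x^\top J\mathbf x+t(t\omega-2)\|J\mathbf x\|^2 .$$
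Convergence therefore forces $0<t<2/\omega\le4k/d\le2$. Since $J\mathbf x_0=\mathbf x_0/\kappa$, the mean after $R$ rounds has norm $(1-t/\kappa)^R\|\mathbf x_0\|\ge e^{-2tR/\kappa}\|\mathbf x_0\|$. Hence $R\ge\kappa d\ln(1/\varepsilon)/(8k)$. Each round delivers at least $n(n-1)k$ numbers. ∎

### 2.2 Additive cost via forecasting

The following picture is informal. Suppose that a player responds to an input $y\in\mathbb R^m$ with $Ay\in\mathbb R^d$, where $d\ll m$ and $\|A\|\le1$. At most $d$ directions pass through this player almost intact, and the others are annihilated. Convergence is slow only when the error passes through the players almost intact. A slowly decaying error therefore lies near a $d$-dimensional subspace that the player knows, although the server does not.

Knowledge of this subspace is side information, and it lets the player decode a short random sketch. The remaining directions are expensive to describe, but errors in them die quickly. This suggests a cost of $m+\kappa d$ per digit of accuracy. A nonlinear response has no such subspace, yet Lemma 4.1 shows that the same count survives.

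### 2.3 Assumptions for convergence analysis

**Assumption 2.2 (Separable contraction (SC)).** *There are a public $\rho\in(0,1)$ and public matrices $W_i\in\mathbb R^{m_i\times D}$ of full row rank such that*
$$\|B_i(\mathbf x)-B_i(\mathbf x')\|^2\le\rho\,\|W_i(\mathbf x-\mathbf x')\|^2\quad\text{for all }i,\mathbf x,\mathbf x',\qquad \sum_{i}W_i^\top W_i\preceq\rho I .$$

Then $B$ is a $\rho$-contraction, so $\mathbf x_\star$ exists and is unique. Also $B_i=T_i\circ W_i$ for a private $\sqrt\rho$-Lipschitz map $T_i:\mathbb R^{m_i}\to\mathbb R^{d_i}$. We write
$$\kappa=\frac1{1-\rho},\qquad M=\sum_i m_i\le nD,\qquad N_i=m_i+\kappa d_i,\qquad N=M+\kappa D .$$

**Examples.** If every $B_i$ is $\rho/\sqrt n$-Lipschitz, take $W_i=\sqrt{\rho/n}\,I$.

Next, let $f_i$ be $\mu_i$-strongly convex in $x^i$, with partial gradient $L_{ij}$-Lipschitz in $x^j$, where these constants are public. Put $\Gamma_{ij}=L_{ij}/\mu_i$ for $j\ne i$ and $\Gamma_{ii}=0$. Then
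$$\|B_i(\mathbf x)-B_i(\mathbf x')\|\le\sum_j\Gamma_{ij}\|x^j-x'^j\| .$$
If the row and column sums of $\Gamma$ are at most $\rho$, Cauchy–Schwarz gives (SC) with $W_i\mathbf x=(\sqrt{\Gamma_{ij}}\,x^j)_{j:\Gamma_{ij}>0}$.

More generally, suppose that $\Gamma$ is irreducible with spectral radius $\rho<1$. This is the classical type of condition for best-response iterations [3, 4]. Let $u,v$ be its left and right Perron vectors. The same computation gives (SC) in the variables $\sqrt{u_j/v_j}\,x^j$, with $u_i\Gamma_{ij}/u_j$ in place of $\Gamma_{ij}$. The spectrum sensing game of [1] is an example when its local losses are strongly convex.

**Relation to the assumptions of [1].** The game $f_i=\frac12\|x^i-B_i(\mathbf x)\|^2$ satisfies their assumptions (CVX), (SM), (QSM) and (SCO) with $\mu=1-\rho$ and $\ell=1+\rho$. Their condition number $\ell/\mu$ then lies between $\kappa$ and $2\kappa$. Their assumptions do not imply (SC), and we make no claim for games dominated by a skew-symmetric coupling.

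## 3 Forecasting PEARL Variants for MpFL

Throughout, set
$$\alpha=\frac1{3\kappa},\qquad \gamma=\frac\alpha4=\frac1{12\kappa}.$$
Player $i$ keeps a state $s=(x,z)\in\mathbb R^{d_i}\times\mathbb R^{m_i}$. Here $x$ is its strategy and $z$ is a noisy view of $W_i\mathbf x$.

A *belief* $\nu$ is the joint law of a pair $(Z,Y)$ in $\mathbb R^{m_i}\times\mathbb R^{m_i}$, with $Z$ standard Gaussian and $\mathbb E\|Y\|^2<\infty$. Let $c(\nu)=(\mathbb ET_i(Y),\mathbb EY)$. For a smoothing level $\sigma\ge0$, define
$$H_i(\nu;s,\sigma)=\mathbb E_\nu\Big[\|T_i(Y)-x\|^2-\|Y-z\|^2+2\sigma\langle Z,Y\rangle\Big]-\alpha\|c(\nu)-s\|^2,\tag{1}$$
and let $\Psi_i(s,\sigma)=\sup_\nu H_i(\nu;s,\sigma)$. The first two terms favor changes of input that the player passes on almost intact.

The *forecast* $C_i(s,\sigma)$ is the limit of $c(\nu)$ along any maximizing sequence. Lemma B.1 shows that it is well defined. It depends only on the player's own objective and state.

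> **Algorithm 1: Generalized F-PEARL**
>
> **Input:** number of rounds $R$, levels $\sigma_p$, uplink maps $\mathcal U_p$, downlink compressors $\mathcal Q_p^i$.
>
> Set $s_0^i=(x_0^i,W_i\mathbf x_0)$ and $\hat{\mathbf x}_{-1}=\mathbf x_0$.
>
> **For** $p=0,\dots,R-1$, and for all players $i$ in parallel:
> 1. Player $i$ computes $c_p^i=(\bar x_p^i,\bar y_p^i)=C_i(s_p^i,\sigma_p)$.
> 2. It uploads $\mathcal U_p(\bar x_p^i-\hat x_{p-1}^i)$. Both ends add this increment to $\hat x^i_{p-1}$ to obtain $\hat x_p^i$.
> 3. The server forms $y_p^i=W_i\hat{\mathbf x}_p$. The forecast error is $g_p^i=y_p^i-\bar y_p^i$.
> 4. Player $i$ obtains $\hat y_p^i=\bar y_p^i+\mathcal Q_p^i(g_p^i)$.
> 5. It sets $s_{p+1}^i=(x^i_{p+1},z^i_{p+1})=(1-\gamma)s_p^i+\gamma(\hat x_p^i,\hat y_p^i)$.
>
> **Output:** $\mathbf x_R$.

Neither end of the link knows $g_p^i$. Both variants below carry out step 4 without sending $\bar y_p^i$ to the server.

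### 3.1 Affine best responses via F-PEARL-Sketch

Suppose that $T_i(y)=A_iy+a_i$. Take $\sigma_p=0$ and $\mathcal U_p=\mathrm{Id}$. The forecast is then
$$\bar y=K_i^{-1}\big((1+\alpha)z+(1-\alpha)A_i^\top(a_i-x)\big),\qquad \bar x=A_i\bar y+a_i,\tag{2}$$
where $K_i=(1+\alpha)I-(1-\alpha)A_i^\top A_i$.

Let $k_i=\lceil (d_i+m_i/\kappa)/2\rceil$, and let $S$ be a fresh shared $k_i\times m_i$ matrix with independent $\mathcal N(0,1/k_i)$ entries. Take $\mathcal Q_p^i(g)=S^\top Sg$. The server sends the $k_i$ real numbers $Sy_p^i$, and the player subtracts $S\bar y_p^i$ itself.

### 3.2 General best responses via F-PEARL-Bits

For arbitrary $T_i$, use the schedule
$$\theta_p^2=\frac{4\kappa r^2}{\gamma N}(1-\gamma)^p,\qquad h_p=\min\{1,\gamma p\},\qquad \sigma_p=h_p\theta_p .\tag{3}$$
The map $\mathcal U_p$ rounds each coordinate to the nearest multiple of $\theta_p/\sqrt\gamma$. The downlink compressor adds independent Gaussian noise:
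$$\mathcal Q_p^i(g)=g+\eta_p\xi,\qquad \xi\sim\mathcal N(0,I),\qquad \eta_p^2=h_{p+1}\theta_p^2/\gamma .$$

Thus the player needs a sample from $\mathcal N(y_p^i,\eta_p^2I)$, and it already knows $\mathcal N(\bar y_p^i,\eta_p^2I)$. Correlated sampling (Lemma B.4) delivers the sample through an exchange with one-bit acknowledgments. With error probability $\delta$, the expected cost is $O(\|g_p^i\|^2/\eta_p^2+\log(1/\delta))$ bits, with no dependence on $m_i$.

## 4 Convergence Guarantees

We first state the geometric inequality, then a one-round bound shared by both variants, and then its consequences. All proofs are in Appendix B.

### 4.1 A Gaussian inequality and a unified one-round bound

For a random vector $Y$, write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$.

**Lemma 4.1.** *Let $T:\mathbb R^m\to\mathbb R^d$ be $\sqrt\rho$-Lipschitz, with $\rho<1$ and $\kappa=1/(1-\rho)$. For every coupling of $Z\sim\mathcal N(0,I_m)$ with a square-integrable $Y\in\mathbb R^m$,*
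$$\big(\mathbb E\langle Z,Y\rangle\big)^2\le\big(m+(\kappa-1)d\big)\big(\operatorname{Var}Y-\operatorname{Var}T(Y)\big).$$
*For $d\le m$, the constant cannot be improved.*

Cauchy–Schwarz alone gives the constant $\kappa m$. Replacing this product by a sum is the source of the savings in the nonlinear case.

To state the one-round bound, put $c_\star^i=(x_\star^i,y_\star^i)$ with $y^i_\star=W_i\mathbf x_\star$, and define
$$q(x,z)=(1+\alpha)\|z\|^2-(1-\alpha)\|x\|^2,\qquad \Phi_i(s,\sigma)=\Psi_i(s,\sigma)+q(s-c_\star^i),$$
$$V_p=\sum_i\Phi_i(s_p^i,\sigma_p)+\alpha\|\mathbf x_p-\mathbf x_\star\|^2,\qquad \mathcal D_p=\sum_i\big(\|g_p^i\|^2+\|c_{p+1}^i-c_p^i\|^2\big).$$
Let $\mathbb E_p$ denote expectation given all randomness before round $p$.

**Lemma 4.2.** *Assume (SC). Both variants satisfy $V_0\le4\kappa r^2$, $V_p\ge\alpha\|\mathbf x_p-\mathbf x_\star\|^2$, and*
$$\mathbb E_pV_{p+1}\le(1-\gamma)V_p-\beta\gamma\,\mathbb E_p\mathcal D_p+b_p,\tag{4}$$
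*with the following constants:*

- ***F-PEARL-Sketch:*** *$\beta=0$ and $b_p=0$.*
- ***F-PEARL-Bits:*** *$\beta=\frac12$ and $b_p=15\gamma N\theta_p^2$.*

The two parts of $\mathcal D_p$ govern the lengths of the downlink and uplink messages. The same potential therefore controls both the error and the communication.

### 4.2 Convergence and communication of the variants

**Theorem 4.3.** *Assume (SC), and let $R\ge1$.*

*(i) For affine best responses, F-PEARL-Sketch satisfies*
$$\mathbb E\|\mathbf x_R-\mathbf x_\star\|^2\le12\kappa^2(1-\gamma)^Rr^2 .$$
*In each round, player $i$ uploads $d_i$ and downloads $\lceil(d_i+m_i/\kappa)/2\rceil$ real numbers.*

*(ii) For arbitrary best responses, F-PEARL-Bits satisfies*
$$\mathbb E\|\mathbf x_R-\mathbf x_\star\|^2\le216\kappa^2R(1-\gamma)^Rr^2 .$$
*There is a protocol that reproduces its iterates with probability at least $0.8$ and always uses*
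$$O\Big(N\big(R/\kappa+\log(2R)\big)+nR\log(nR)\Big)\ \text{bits}.$$

All constants hidden in $O(\cdot)$ are absolute. For $\varepsilon\in(0,\frac12]$, write $\Lambda=\log_2(\kappa/\varepsilon)$.

**Corollary 4.4.** *Under (SC), accuracy $\varepsilon$ is attained in $O(\kappa\Lambda)$ rounds of Algorithm 1 with*
$$O\Big(\big(M+\kappa D+\kappa n\log(n\kappa\Lambda)\big)\Lambda\Big)\ \text{bits}.$$

The third term accounts for headers. The second term absorbs it when the average strategy dimension is at least $\log(n\kappa\Lambda)$. If moreover $d_i=d$ and $\kappa\ge n$, a player exchanges $O(d)$ bits per round on average, as a client does in classical FL.

**Corollary 4.5.** *In Corollary 4.4, the term $\kappa D$ can be replaced by $\kappa(D-\max_id_i)$. In particular, two players with $d_1\ge d_2$ need only $O((d_1+\kappa d_2+\kappa\log(2\kappa\Lambda))\Lambda)$ bits.*

### 4.3 A matching lower bound

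**Theorem 4.6.** *Let $d_i=d$, $\rho\ge\frac12$, $W_i=\sqrt{\rho/n}\,I$ and $\varepsilon\le10^{-7}$. Every protocol with accuracy $\varepsilon$ on all games satisfying (SC) uses $\Omega(nD\log(1/\varepsilon))$ bits in expectation on some such game.*

Together with Corollary 4.4, this gives the following.

**Corollary 4.7.** *In the setting of Theorem 4.6, suppose that $\kappa\le n$, $\varepsilon\le1/\kappa$ and $d\ge\log(n\kappa\Lambda)$. Then the randomized communication complexity is $\Theta(nD\log(1/\varepsilon))$ bits.*

**Table 1.** Total traffic for $n$ fully coupled players of equal dimension, omitting the logarithmic accuracy factor and headers.

| Method | Best responses | Traffic | Unit |
|---|---|---|---|
| C-PEARL-SGD with Rand-$k$ [1] | general | $n\kappa D$ | reals |
| F-PEARL-Sketch | affine | $(n+\kappa)D$ | reals |
| F-PEARL-Bits | general | $(n+\kappa)D$ | bits |
| Lower bound for all protocols | general | $nD$ | bits |

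## 5 Conclusion

For separably contractive games, the cost of concatenation and the cost of ill-conditioning add. When there are at least $\kappa$ players, the condition number drops out of the high-accuracy bit complexity.

Three questions remain. We have not proved that the term $\kappa D$ is necessary for $\kappa>n$. The nonlinear forecast and the sampling step are not known to be computationally efficient. Finally, our players know their objectives exactly, and we do not treat stochastic gradients.

## References

[1] B. Balani, T. Yoon, N. Loizou. Compressed per-player local methods for multiplayer federated learning: Exact convergence via increment sharing. arXiv:2611.08686, 2026.

[2] T. Yoon, S. Choudhury, N. Loizou. Multiplayer federated learning: Reaching equilibrium with less communication. NeurIPS, 2025.

[3] D. Bertsekas, J. Tsitsiklis. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.

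[4] J. Lei, U. Shanbhag, J.-S. Pang, S. Sen. On synchronous, asynchronous, and randomized best-response schemes for stochastic Nash games. *Math. Oper. Res.*, 2020.

[5] A. Zindari, P. Yazdkhasti, A. Rodomanov, T. Chavdarova, S. Stich. Decoupled SGDA for games with intermittent strategy communication. ICML, 2025.

[6] R. Luo, A. Rodomanov, S. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.

[7] S. Magnússon, H. Shokri-Ghadikolaei, N. Li. On maintaining linear convergence of distributed learning and optimization under limited communication. *IEEE Trans. Signal Process.*, 2020.

[8] A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, A. Gasnikov. Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees. arXiv:2110.03313, 2021.

[9] Z. Ren, C. Jiang, L. Wang, Y. Liu, K. Ding. Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels. arXiv:2608.12022, 2026.

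[10] J. Tsitsiklis, Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 1987.

[11] J. Korhonen, D. Alistarh. Towards tight communication lower bounds for distributed optimisation. NeurIPS, 2021.

[12] A. Ganor, Karthik C. S., D. Pálvölgyi. On communication complexity of fixed point computation. arXiv:1909.10958, 2019.

[13] A. Wyner, J. Ziv. The rate-distortion function for source coding with side information at the decoder. *IEEE Trans. Inf. Theory*, 1976.

[14] P. Mayekar, A. T. Suresh, H. Tyagi. Wyner–Ziv estimators: Efficient distributed mean estimation with side-information. AISTATS, 2021.

[15] K. Mishchenko, E. Gorbunov, M. Takáč, P. Richtárik. Distributed learning with compressed gradient differences. arXiv:1901.09269, 2019.

[16] F. Hanzely, K. Mishchenko, P. Richtárik. SEGA: Variance reduction via gradient sketching. NeurIPS, 2018.

[17] P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv preprint, 2023.

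[18] M. Braverman, A. Rao. Information equals amortized communication. FOCS, 2011.

[19] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. *IEEE Trans. Inf. Theory*, 2021.

[20] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 1988.

[21] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 2005.

[22] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.

[23] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 1993.

[24] M. Gromov. Isoperimetry of waists and concentration of maps. *Geom. Funct. Anal.*, 2003.

[25] H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 1976.

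# Appendix

Appendix A discusses earlier work and the origins of our tools. Appendix B contains the proofs.

## A Related Works

### A.1 Communication in games and fixed-point problems

**Rounds and compression.** The works [2, 5, 6] reduce the number of rounds, each of which exchanges full strategies. Compression has been analyzed for MpFL [1], contractive iterations [7], variational inequalities [8] and networked games [9]. To our knowledge, the existing bounds that are linear in the dimension all keep the product $M\kappa$ on our class. One can avoid a linear dependence on $\kappa$ by cutting-plane methods or, for affine responses, by uploading the matrices. Both options cost quadratically in the dimension.

**Lower bounds.** Bounds of the form dimension times $\log(1/\varepsilon)$ per machine are known for distributed minimization [10, 11]. Theorem 4.6 is an analogue for games, in which a player pays for the joint dimension although it outputs only its own block. Its proof is the standard discrepancy argument for the index function, applied on each link. Without contraction, finding a fixed point of concatenated Lipschitz maps can take exponentially many bits [12].

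### A.2 Origins of the techniques

**Side information.** Coding against a reference known only to the decoder goes back to [13], and was used for mean estimation in [14]. DIANA [15] compresses the difference from a reference learned from past messages. Our reference is computed from the receiver's private objective. The estimator in Section 3.1 has the form used by SEGA [16], and trace bounds for shared Gaussian sketches appear in [17]. Lemma B.4 is the correlated sampling of [18]. We include a proof for densities using the Poisson construction of [19].

**Potential and geometry.** The function $\Phi_i$ is a smoothed and regularized relative of the Fitzpatrick function [20]. Its Gaussian term comes from following the perturbed leader [21]. Exchanging that term for transmission noise is inspired by random playouts [22]. The proof of Lemma 4.1 uses the convex bisection method behind localization [23] and the waist theorem [24]. We have not seen the inequality itself in the literature.

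## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.1

We use two classical facts.

- *Borsuk–Ulam.* Every continuous odd map $S^d\to\mathbb R^d$ has a zero.
- *Brascamp–Lieb* [25, Theorem 5.1]. Let $K$ be convex with positive Gaussian measure, and let $b_K=\mathbb E[Z\mid Z\in K]$. For every unit vector $u$ and every $t\ge1$, we have $\mathbb E[|\langle u,Z-b_K\rangle|^t\mid Z\in K]\le\mathbb E|Z_1|^t$.

Put $X=T(Y)-\mathbb ET(Y)$. Call a convex set $K$ of positive measure *balanced* if $\mathbb E[X\mathbf 1_{Z\in K}]=0$. For a finite partition $\mathcal P$ of $\mathbb R^m$, conditioning on $\mathcal P$ means conditioning on the cell that contains $Z$. Let $s(\mathcal P)=\mathbb E\operatorname{Var}(Z\mid\mathcal P)$.

**Step 1: for every $\epsilon>0$, some partition into balanced cells has $s(\mathcal P)\le d+\epsilon$.**

If $m\le d$, take the trivial partition. Otherwise, let $K$ be balanced and let $\Sigma_K=\operatorname{Cov}(Z\mid Z\in K)$. Brascamp–Lieb gives $\Sigma_K\preceq I$. Let $\lambda_K$ be its $(d+1)$-st largest eigenvalue. On the unit sphere of the span of its top $d+1$ eigenvectors, consider
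$$u\mapsto\mathbb E\big[X\,\mathbf 1_{Z\in K}\operatorname{sign}\langle u,Z-b_K\rangle\big]\in\mathbb R^d .$$
This map is odd, and it is continuous by dominated convergence. Choose a zero $u$. The hyperplane through $b_K$ normal to $u$ cuts $K$ into two balanced convex sets.

Conditionally on $Z\in K$, let $\zeta=\langle u,Z-b_K\rangle$. Then $\mathbb E\zeta^2\ge\lambda_K$ and $\mathbb E\zeta^4\le3$. By the law of total variance, followed by Jensen's and Hölder's inequalities, the cut lowers the conditional variance by at least
$$\mathbb E\big(\mathbb E[\zeta\mid\operatorname{sign}\zeta]\big)^2\ge(\mathbb E|\zeta|)^2\ge\frac{(\mathbb E\zeta^2)^3}{\mathbb E\zeta^4}\ge\frac{\lambda_K^3}3 .$$

Start from $\mathcal P_0=\{\mathbb R^m\}$, and cut every cell of $\mathcal P_j$ to obtain $\mathcal P_{j+1}$. Let $\bar\lambda_j$ be the Gaussian-weighted average of $\lambda_K$ over $\mathcal P_j$. Then $s(\mathcal P_j)-s(\mathcal P_{j+1})\ge\bar\lambda_j^3/3$, so $\bar\lambda_j\to0$. Since $\operatorname{tr}\Sigma_K\le d+m\lambda_K$, the claim follows.

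**Step 2: the inequality.**

Fix such a partition, and write $s=s(\mathcal P)$,
$$a=\mathbb E\operatorname{Var}(Y\mid\mathcal P),\qquad b=\operatorname{Var}\mathbb E[Y\mid\mathcal P].$$
The cells are balanced, so $\operatorname{Var}T(Y)=\mathbb E\operatorname{Var}(T(Y)\mid\mathcal P)$. A variance is half the mean squared distance between two independent copies. The Lipschitz bound therefore makes this quantity at most $\rho a$, and
$$\operatorname{Var}Y-\operatorname{Var}T(Y)\ge a/\kappa+b .$$
Splitting the covariance into its parts within and between cells gives
$$|\mathbb E\langle Z,Y\rangle|\le\sqrt{sa}+\sqrt{(m-s)b}\le\sqrt{(\kappa s+m-s)(a/\kappa+b)} .$$
Let $\epsilon\to0$.

For sharpness, take $T(y)=\sqrt\rho\,(y_1,\dots,y_d)$ and $Y=(\kappa Z_1,\dots,\kappa Z_d,Z_{d+1},\dots,Z_m)$. Both $\mathbb E\langle Z,Y\rangle$ and $\operatorname{Var}Y-\operatorname{Var}T(Y)$ equal $m+(\kappa-1)d$. ∎

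### B.2 Auxiliary bounds for the forecast

Fix a player and drop its index, except in $N_i$. For a belief $\nu$, put
$$w(\nu)=\mathbb E\langle Z,Y\rangle,\qquad \Delta(\nu)=\operatorname{Var}Y-\operatorname{Var}T(Y)\ge0 .$$
Lemma 4.1 gives $w(\nu)^2\le N_i\Delta(\nu)$. Expanding (1) into means and variances,
$$G(\nu;s,\sigma):=H(\nu;s,\sigma)+q(s-c_\star)=q(s-c_\star)-q(s-c(\nu))-\Delta(\nu)+2\sigma w(\nu).\tag{5}$$
Thus $G$ is affine in $s$, and $\Phi=\sup_\nu G$.

**Lemma B.1.** *The value $\Psi$ is finite and nonnegative, and $\Psi((x,z),0)\le\kappa\|T(z)-x\|^2$. The forecast is well defined, and every belief satisfies*
$$G(\nu;s,\sigma)\le\Phi(s,\sigma)-\alpha\|c(\nu)-C(s,\sigma)\|^2 .\tag{6}$$
*Both $\Phi$ and $C$ are continuous in $s$, and $\Phi(s,\sigma)\ge\alpha\|C(s,\sigma)-c_\star\|^2$.*

*Proof.* Let $e=\|T(z)-x\|$ and $t=\|Y-z\|$. Since $\mathbb EZ=0$,
$$H\le\mathbb E\big[(e+\sqrt\rho\,t)^2-t^2+2\sigma\|Z\|t\big]\le L(e^2+\sigma^2)-\frac{\mathbb Et^2}{2\kappa},\tag{7}$$
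where $L$ depends only on $\kappa$ and $m$. For $\sigma=0$, maximizing the integrand over $t$ gives $H\le\kappa e^2$. The belief $Y\equiv z$ has $H=(1-\alpha)e^2\ge0$.

Beliefs form a convex set. By (1), for $\lambda\in(0,1)$,
$$\Phi\ge G\big((1-\lambda)\nu'+\lambda\nu\big)=(1-\lambda)G(\nu')+\lambda G(\nu)+\alpha\lambda(1-\lambda)\|c(\nu)-c(\nu')\|^2 .$$
Taking $\lambda=\frac12$ shows that $c(\cdot)$ converges along every maximizing sequence, always to the same limit. Now let $\nu'$ run through such a sequence, divide by $\lambda$, and let $\lambda\to0$. This gives (6).

The function $\Phi(\cdot,\sigma)$ is finite and convex, hence continuous. A belief that is $\epsilon$-optimal at $s$ is therefore $2\epsilon$-optimal nearby, so (6) gives continuity of $C$. Finally, the belief $Y\equiv y_\star$ has $c(\nu)=c_\star$ and $G=0$, and (6) gives the last claim. ∎

In particular, $\Phi$ grows at most quadratically in $s$, and $C$ at most linearly. All expectations below are therefore finite.

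**Lemma B.2 (Noiseless step).** *Let $\sigma,\sigma'\ge0$ and $c=C(s,\sigma)$. For any vectors $e,g$, put $\ell=c+(e,g)$, $s'=(1-\gamma)s+\gamma\ell$ and $c'=C(s',\sigma')$. Then*
$$\begin{aligned}\Phi(s',\sigma')\le{}&(1-\gamma)\Phi(s,\sigma)+\gamma q(\ell-c_\star)-\gamma\|c'-c\|^2-\frac\gamma2\|g\|^2\\&+2\gamma\|e\|^2+\frac{N_i}\gamma\big(\sigma'-(1-\gamma)\sigma\big)^2 .\end{aligned}$$

*Proof.* Put $t=\sigma'-(1-\gamma)\sigma$. By (5) and affinity in $s$,
$$G(\nu;s',\sigma')=(1-\gamma)G(\nu;s,\sigma)+\gamma q(\ell-c_\star)-\gamma q(\ell-c(\nu))-\gamma\Delta(\nu)+2tw(\nu).$$
By Lemma 4.1, the last two terms are at most $-\gamma\Delta+2|t|\sqrt{N_i\Delta}\le N_it^2/\gamma$.

Writing $c(\nu)-c=(u,v)$, we also have
$$-q(\ell-c(\nu))\le\|u-e\|^2-\|v-g\|^2\le2\|c(\nu)-c\|^2+2\|e\|^2-\tfrac12\|g\|^2 .$$
Bound $G(\nu;s,\sigma)$ by (6), and use $(1-\gamma)\alpha\ge3\gamma$. Then let $\nu$ run through a maximizing sequence for $(s',\sigma')$. ∎

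**Lemma B.3 (Absorbing Gaussian noise).** *Let $s''=s'+(0,t\xi)$, with $t>0$ and $\xi\sim\mathcal N(0,I)$. Let $\sigma''\ge0$ and $\sigma'=\sqrt{\sigma''^2+(1+\alpha)^2t^2}$. Then*
$$\mathbb E\,\Phi(s'',\sigma'')\le\Phi(s',\sigma')-\alpha\,\mathbb E\|C(s'',\sigma'')-C(s',\sigma')\|^2 .$$

*Proof.* Fix $\epsilon>0$. The open sets $\{s:G(\nu;s,\sigma'')>\Phi(s,\sigma'')-\epsilon\}$ cover the state space and have a countable subcover. We can thus choose a belief $\nu_\xi$, measurably in $\xi$, that is $\epsilon$-optimal at $(s'',\sigma'')$.

Draw $\xi$, and then draw $(Z,Y)\sim\nu_\xi$. By (7) and $\Psi\ge0$, the vector $Y$ is square-integrable. The conditional law of $Z$ is always standard Gaussian, so $Z$ is independent of $\xi$. Hence
$$\tilde Z=\big(\sigma''Z+(1+\alpha)t\xi\big)/\sigma'$$
is standard Gaussian. The law $\tilde\nu$ of $(\tilde Z,Y)$ is therefore a belief, and $c(\tilde\nu)=\mathbb Ec(\nu_\xi)$.

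By (5),
$$G(\nu_\xi;s'',\sigma'')=G(\nu_\xi;s',\sigma'')+2(1+\alpha)t\,\langle\xi,\mathbb E[Y\mid\xi]-y_\star\rangle .$$
Take expectations and use (1). The two Gaussian terms combine to $2\sigma'w(\tilde\nu)$, so
$$\begin{aligned}\mathbb E\,G(\nu_\xi;s'',\sigma'')&=G(\tilde\nu;s',\sigma')-\alpha\operatorname{Var}c(\nu_\xi)\\&\le\Phi(s',\sigma')-\alpha\,\mathbb E\|c(\nu_\xi)-C(s',\sigma')\|^2,\end{aligned}$$
where the last step uses (6). The left side is at least $\mathbb E\Phi(s'',\sigma'')-\epsilon$. Also, (6) gives $\|c(\nu_\xi)-C(s'',\sigma'')\|^2\le\epsilon/\alpha$. Let $\epsilon\to0$. ∎

### B.3 Proof of Lemma 4.2

By (SC) and $\alpha(2+\rho)\le1-\rho$, every $\mathbf x$ satisfies
$$\sum_iq\big((x^i,W_i\mathbf x)-c_\star^i\big)\le\big((1+\alpha)\rho-(1-\alpha)\big)\|\mathbf x-\mathbf x_\star\|^2\le-\alpha\|\mathbf x-\mathbf x_\star\|^2 .\tag{8}$$
Since $\sigma_0=0$, Lemma B.1 and (8) give $V_0\le\kappa\|B(\mathbf x_0)-\mathbf x_0\|^2\le4\kappa r^2$. The lower bound on $V_p$ follows from $\Phi_i\ge0$.

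In round $p$, apply Lemma B.2 to each player with
$$s=s_p^i,\qquad \sigma=\sigma_p,\qquad \ell=(\hat x_p^i,y_p^i),\qquad e=\hat x_p^i-\bar x_p^i,\qquad g=g_p^i .$$
All of these are determined before the randomness of round $p$ is drawn. The actual next state is
$$s_{p+1}^i=s'+\big(0,\gamma(\mathcal Q_p^i(g)-g)\big).$$

By (8), the terms $\gamma q(\ell-c_\star^i)$ sum to at most $-\gamma\alpha\|\hat{\mathbf x}_p-\mathbf x_\star\|^2$. This cancels the last term in the convexity bound
$$\alpha\|\mathbf x_{p+1}-\mathbf x_\star\|^2\le(1-\gamma)\alpha\|\mathbf x_p-\mathbf x_\star\|^2+\gamma\alpha\|\hat{\mathbf x}_p-\mathbf x_\star\|^2 .$$
It remains to handle the noise and the error terms for each variant.

#### B.3.1 F-PEARL-Sketch

Here $e=0$, and we take $\sigma'=0$. For affine $T_i$, the point $c(\nu)$ lies on the graph of $T_i$. Since $\Delta\ge0$, (5) is maximized by a constant $Y$. Maximizing the resulting quadratic gives (2) and
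$$\Phi_i(s,0)=u^\top K_i^{-1}u,\qquad u=(1+\alpha)(z-y^i_\star)-(1-\alpha)A_i^\top(x-x^i_\star).$$

The matrix $A_i^\top A_i$ has rank at most $d_i$ and norm at most $\rho$. Since $K_i\succeq(1+\alpha)(I-A_i^\top A_i)$, we get $\operatorname{tr}K_i^{-1}\le N_i/(1+\alpha)$.

The vector $S^\top Sg-g$ has mean zero and covariance $(\|g\|^2I+gg^\top)/k_i\preceq2\|g\|^2I/k_i$. As $k_i\ge6\gamma N_i$ and $\alpha\le\frac13$,
$$\mathbb E_p\Phi_i(s_{p+1}^i,0)-\Phi_i(s',0)\le\frac{2(1+\alpha)\gamma^2N_i}{k_i}\|g\|^2\le\frac{4\gamma}9\|g\|^2 .$$
The term $-\frac\gamma2\|g\|^2$ in Lemma B.2 absorbs this. Summing over the players proves (4).

#### B.3.2 F-PEARL-Bits

Apply Lemma B.3 with $t=\gamma\eta_p$ and $\sigma''=\sigma_{p+1}$, and use the resulting $\sigma'$ in Lemma B.2. Since $(1+\alpha)^2\le2$,
$$\sigma'^2\le\theta_p^2\big(h_{p+1}^2+2\gamma h_{p+1}\big)\le\theta_p^2(h_p+2\gamma)^2 .$$
Also $\sigma'\ge\sigma_{p+1}\ge(1-\gamma)\sigma_p$. Therefore $0\le\sigma'-(1-\gamma)\sigma_p\le3\gamma\theta_p$, and the last term of Lemma B.2 is at most $9\gamma N_i\theta_p^2$.

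Rounding gives $\|e\|^2\le d_i\theta_p^2/(4\gamma)=3\kappa d_i\theta_p^2$, so $2\gamma\|e\|^2\le6\gamma N_i\theta_p^2$.

Finally, the two lemmas together subtract
$$\gamma\|c'-c_p^i\|^2+\alpha\,\mathbb E_p\|c_{p+1}^i-c'\|^2\ge\frac\gamma2\,\mathbb E_p\|c_{p+1}^i-c_p^i\|^2 .$$
Summing over the players proves (4). ∎

### B.4 Implementing the Gaussian downlink

**Lemma B.4 (after [18, 19]).** *Let the server know a distribution $P$ and the player know a distribution $Q$, with positive densities $f$ and $g$ on $\mathbb R^m$. Let $\delta\in(0,\frac12]$. With shared randomness, the server can draw $\hat y\sim P$ so that the player recovers it with probability at least $1-\delta$. The expected communication is $O(\mathrm{KL}(P\|Q)+\log(1/\delta))$ bits.*

*Proof.* The parties share a unit-rate Poisson process of points $(y,t)$ on $\mathbb R^m\times(0,\infty)$. Each point carries an independent infinite label of fair bits.

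The server selects the point that minimizes $t/f(y)$. Let $\hat y$ be its location and $E$ the minimum value. By the mapping theorem for Poisson processes, $\hat y\sim P$ and $E$ is an independent standard exponential variable. Given these, the remaining points form a unit-rate Poisson process on $\{t>Ef(y)\}$.

The player sorts the points by $t/g(y)$. Let $J$ be the rank of the selected point. The region $\{t<ug(y)\}$ has measure $u$, so $\mathbb E[J\mid\hat y]\le1+f(\hat y)/g(\hat y)$. Applying Jensen's inequality twice,
$$\mathbb E\ln J\le\mathrm{KL}(P\|Q)+\mathbb E_P\ln(1+g/f)\le\mathrm{KL}(P\|Q)+\ln2 .$$

In stage $j=0,1,\dots$, the server extends the revealed prefix of the selected label to $2^{j+1}+\lceil\log_2(1/\delta)\rceil$ bits. The player accepts the first match among its first $2^{2^j}$ points, if there is one. It replies with one bit saying whether it has accepted.

A wrong point is accepted with probability at most $\delta\sum_{j\ge0}2^{-2^j}<\delta$. The exchange ends no later than the first stage with $2^j\ge\log_2J$. It therefore uses $O(\log J+\log(1/\delta))$ bits. ∎

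### B.5 Proof of Theorem 4.3

Part (i) follows by iterating (4), since $V_0/\alpha\le12\kappa^2r^2$. We prove part (ii).

**Convergence.** Put $v_p=\mathbb EV_p/\theta_p^2$ and $a_p=\gamma\,\mathbb E\mathcal D_p/(2\theta_{p+1}^2)$. By (3) and (4),
$$v_0\le\gamma N,\qquad v_{p+1}+a_p\le v_p+\frac{15\gamma N}{1-\gamma}\le v_p+17\gamma N .$$
Hence, for every $j\ge1$,
$$v_j+\sum_{p<j}a_p\le18\gamma Nj .\tag{9}$$
The error bound follows from $\mathbb E\|\mathbf x_R-\mathbf x_\star\|^2\le v_R\theta_R^2/\alpha$.

**Downlink.** Use Lemma B.4 with $\delta=1/(10nR)$ and fresh randomness in each exchange. Consider first the ideal execution, in which the player is handed the server's sample at the end of each exchange. Its iterates are exactly those of Algorithm 1.

The expected divergence in round $p$, summed over the players, is
$$\sum_i\frac{\mathbb E\|g_p^i\|^2}{2\eta_p^2}\le\frac{a_p}{h_{p+1}} .$$
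The weights $1/h_{p+1}$ are nonincreasing, and (9) bounds every partial sum of the $a_p$. Summation by parts gives
$$\sum_{p<R}\frac{a_p}{h_{p+1}}\le18\gamma N\sum_{p=1}^R\frac1{h_p}\le18N(\gamma R+1+\ln R).$$
The terms $\log(1/\delta)$ and the polling of the players add $O(nR\log(nR))$ bits.

**Uplink.** Round $p$ transmits the integer vector $\mathbf k_p=\sqrt\gamma\,(\hat{\mathbf x}_p-\hat{\mathbf x}_{p-1})/\theta_p$. A signed unary code uses at most $2D+\|\mathbf k_p\|^2$ bits. For $p\ge1$, the vector $\hat{\mathbf x}_p-\hat{\mathbf x}_{p-1}$ is $\bar{\mathbf x}_p-\bar{\mathbf x}_{p-1}$ plus two rounding errors. Therefore
$$\mathbb E\|\mathbf k_p\|^2\le\frac{3\gamma\,\mathbb E\mathcal D_{p-1}}{\theta_p^2}+\frac{3D}4+\frac{3D}{4(1-\gamma)}\le6a_{p-1}+2D .$$

For $p=0$, Lemma B.1 gives $V_0\ge\alpha\|\bar{\mathbf x}_0-\mathbf x_\star\|^2+\alpha\|\mathbf x_0-\mathbf x_\star\|^2$. So $\|\bar{\mathbf x}_0-\mathbf x_0\|^2\le2V_0/\alpha$, and $\|\mathbf k_0\|^2\le v_0+D$. By (9) and $D\le N/\kappa$, the expected uplink total is $O(NR/\kappa)$.

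**The actual protocol.** The actual execution agrees with the ideal one unless some exchange errs, which has probability at most $0.1$. Abort when the communication reaches ten times the above bound on its expectation. By Markov's inequality, this adds at most $0.1$ to the failure probability. ∎

### B.6 Proofs of Corollaries 4.4 and 4.5

*Corollary 4.4.* We have $R(1-\gamma)^R\le12\kappa e^{-R/(24\kappa)}$. Choose
$$R=\big\lceil24\kappa\ln(25920\kappa^3/\varepsilon^2)\big\rceil=O(\kappa\Lambda).$$
The mean squared error is then at most $\varepsilon^2r^2/10$. By Markov's inequality and Theorem 4.3(ii), the protocol succeeds with probability at least $0.7$. The bit count follows from $\log(2R)=O(\Lambda)$. ∎

*Corollary 4.5.* Let player 1 have the largest dimension. It acts as the server for players $2,\dots,n$, and the true server relays its messages. On receiving $\hat x_p^{-1}$, it uses
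$$y_p^i=W_i\big(B_1(\hat x_p^{-1}),\hat x_p^{-1}\big),\qquad i\ge2 .$$
The analysis of F-PEARL-Bits uses the rule producing $y_p^i$ only through (8), and uses the initial states only through $V_0\le4\kappa r^2$. We check both for the remaining players.

Let $\mathbf u=(B_1(\hat x_p^{-1}),\hat x_p^{-1})-\mathbf x_\star$. By (SC), $\|u^1\|^2\le\rho\|W_1\mathbf u\|^2$. Hence
$$\sum_{i\ge2}\|y_p^i-y_\star^i\|^2\le\rho\|\mathbf u\|^2-\|W_1\mathbf u\|^2\le\rho\|\hat x_p^{-1}-x_\star^{-1}\|^2,$$
which gives (8).

Keep the public initial states $(x_0^i,W_i\mathbf x_0)$. Then $V_0\le4\kappa r^2+(1+\alpha)\rho r^2\le4\kappa(2r)^2$. Run the method with radius $2r$ and accuracy $\varepsilon/4$.

Player 1 can compute $x_R^{-1}$ from the uploads, and it outputs $B_1(x_R^{-1})$. This increases the error by a factor of at most $\sqrt2$. In the bit count, $N$ becomes $\sum_{i\ge2}N_i\le M+\kappa(D-d_1)$. ∎

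### B.7 Proof of Theorem 4.6

By translation and scaling, take $\mathbf x_0=0$ and $r=2$. Call $n_1=\lfloor n/2\rfloor$ of the players *sources*, and the other $n_2\ge n/2$ players *readers*. Let $\eta=20\varepsilon$, and let $\mathcal C$ be a maximal $2\eta$-separated subset of the unit ball of $\mathbb R^{n_1d}$. Comparing volumes,
$$|\mathcal C|\ge(40\varepsilon)^{-n_1d}\ge250000 .$$

**The games.** Draw $a\in\mathcal C$ uniformly. Independently for each reader $i$, draw a uniform table $b_i\in\{\pm1\}^{\mathcal C}$. The best responses of the sources are the constant blocks of $a$. With $x^S$ denoting the sources' strategies and $e_1$ the first basis vector, reader $i$ has
$$B_i(\mathbf x)=\frac{e_1}{2\sqrt n}\sum_{c\in\mathcal C}b_i(c)\big(\eta-\|x^S-c\|\big)_+ .$$
Take $f_i=\frac12\|x^i-B_i(\mathbf x)\|^2$. The bumps are nonzero on disjoint open balls, so $B_i$ is $1/(2\sqrt n)$-Lipschitz and (SC) holds. The equilibrium has $x_\star^S=a$ and $x_\star^i=\eta\,b_i(a)e_1/(2\sqrt n)$ for each reader. Its norm is at most $2$.

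**Accuracy reveals table entries.** Let $\hat b_i\in\{\pm1\}$ be the sign of the first coordinate of reader $i$'s output, with ties broken arbitrarily. Each wrong sign contributes at least $\eta^2/(4n)$ to the squared error. On success the squared error is at most $4\varepsilon^2$, so at most $0.04n\le0.08n_2$ signs are wrong. Thus
$$\frac1{n_2}\sum_i\mathbb E[\hat b_i\,b_i(a)]\ge\frac23\cdot0.84-\frac13>0.2 .\tag{10}$$

**Short transcripts do not.** Fix a reader $i$, all the randomness of the protocol, and the other readers' tables. The link of reader $i$ then carries a deterministic two-party protocol with inputs $b_i$ and $a$. The inputs producing a given transcript form a product set $\mathcal B\times\mathcal A$, on which $\hat b_i$ depends only on $b_i$. This transcript contributes to $\mathbb E[\hat b_ib_i(a)]$ at most
$$\mathbb E\Big|\frac1{|\mathcal C|}\sum_{c\in\mathcal A}b_i(c)\Big|\le|\mathcal C|^{-1/2}.$$

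Let $\ell=\frac14\log_2|\mathcal C|$. There are at most $2^{\ell+1}$ transcripts of length at most $\ell$, and together they contribute at most $2|\mathcal C|^{-1/4}<0.1$. If $L_i$ is the number of bits on this link, it follows that
$$\mathbb E[\hat b_i\,b_i(a)]\le0.1+\mathbb P(L_i>\ell).$$
By (10),
$$\sum_i\mathbb EL_i\ge0.1\,n_2\,\ell=\Omega\big(n^2d\log(1/\varepsilon)\big)=\Omega\big(nD\log(1/\varepsilon)\big).$$
Some game in the family attains this expectation. ∎
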